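\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{asu}[prop]{Assumption}
\theoremstyle{definition}
\newtheorem{exa}[prop]{Example}
\newtheorem{rem}[prop]{Remark}

\newcommand{\D}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\Clin}{\mathcal{C}_{\operatorname{lin}}}
\newcommand{\Calls}{\mathcal{S}}
\newcommand{\step}[1]{\par\smallskip\noindent\framebox{#1}\ }

\title{On a short Proof of the Criteria for intermediate Marginals\\
in Martingale Optimal Transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

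\begin{abstract}
We give a short proof of Sester's eight equivalent criteria for an intermediate
marginal to leave a model-independent price bound unchanged. The proof starts from
the Hahn--Banach and Riesz theorems and quotes no result on optimal transport.

Four of the criteria are incorrect in their original wording: static positions must
be allowed to grow linearly, and one inequality needs a tolerance $\varepsilon>0$.
We prove the corrected equivalence under the original assumptions on the payoff and
the marginals, and we show by examples that neither correction can be omitted.
\end{abstract}

\section{Introduction}

We consider a derivative that pays $c(S_{t_1},S_{t_3})$, where $S$ is the price of a
single security. In the martingale optimal transport (MOT) approach of \cite{BHP},
its lower price bound is the least expected payoff among martingales with given laws
$\mu_1$ and $\mu_3$ at the two dates. Options that expire at a date
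$t_2\in(t_1,t_3)$ prescribe a further law $\mu_2$, which may raise the bound. The
main result of Sester \cite[Proposition 2.3]{Sester} describes in eight ways, through
hedging strategies and through martingale measures, when the bound stays the same.

The proof in \cite{Sester} has twelve steps. It draws on a duality with intermediate
trading taken from \cite{HL}, on an integrability lemma, and on two representation
formulas \cite[Lemmas 4.2, 4.3, 2.6 and Proposition 2.7]{Sester}. Underneath lie
Strassen's theorem \cite{Strassen} and the MOT duality of \cite{BHP}. The latter is
derived from the multi-marginal Kantorovich duality, a minimax theorem and
Prokhorov's theorem.

Our first contribution is a proof that needs none of these inputs. It consists of two
short lemmas, one cycle of six implications, and a disintegration. The second lemma
produces an optimal measure and almost optimal hedges from a single linear
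functional. The cycle is ordered so that the hedging error $H$ of \cite{Sester} enters
only through its definition and the one-sided estimate \eqref{eq_weak}. This is what
makes the four auxiliary results above unnecessary.

Our second contribution is a correction, for the statement in \cite{Sester} is false
as printed. It restricts static positions to bounded functions, whereas \cite{BHP}
uses portfolios of calls. Moreover, its condition (ii) implies the existence of an
optimal hedge. We repair these two points and change nothing else; see
Remark~\ref{rem_changes}.

Neither the duality in Lemma~\ref{lem_duality} nor the idea behind its proof is new.
The Hahn--Banach route to Kantorovich duality appears in \cite{Edwards} and in
\cite[Appendix]{Zaev}. The works closest to our argument are
\cite[Corollary 4.6]{BCKT} and \cite[Section 3.1.3]{CKT}. They deduce MOT duality,
under a no-arbitrage hypothesis, from general representation theorems for increasing
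convex functionals. We use their idea of controlling tails by cheap options
(compare \cite[(2.1)]{CKT}), but apply it directly to one linear functional, so that
no convex conjugates are needed. Lemma~\ref{lem_positive} verifies the absence of
arbitrage by the convex envelope argument familiar from proofs of Strassen's theorem.

Section~\ref{sec_main} contains the notation and the results,
Section~\ref{sec_examples} the counterexamples to the original wording, and
Section~\ref{sec_proofs} the proofs.

\section{Setting and Main Results}\label{sec_main}

\subsection{Setting}

We write $\Cb(\R^n)$ for the bounded continuous functions on $\R^n$, and
$\Clin(\R^n)$ for the continuous functions $f$ with $|f(x)|\le C(1+\sum_i|x_i|)$ for
some $C$. The space $\Calls$ of call portfolios is the linear span of the functions
$1$, $x$ and $(x-K)^+$, $K\in\R$.

\begin{asu}\label{asu_marginals}
The probability measures $\mu_1,\dots,\mu_n$ on $\R$ have finite first moments, and
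$\E_{\mu_1}[\varphi]\le\dots\le\E_{\mu_n}[\varphi]$ for every convex
$\varphi\in\Clin(\R)$.
\end{asu}

Let $\M(\mu_1,\dots,\mu_n)$ consist of the probability measures $\Q$ on $\R^n$ that
have these marginals and satisfy
$\int\Delta(x_1,\dots,x_j)(x_{j+1}-x_j)\D\Q=0$ for all $j<n$ and $\Delta\in\Cb(\R^j)$.
The last requirement says that the coordinate process $(S_{t_i})$ is a martingale.
A \emph{strategy} $\sigma$ consists of real-valued $\mu_i$-integrable Borel functions
$u_i$, the \emph{static positions}, and of functions $\Delta_j\in\Cb(\R^j)$. Its payoff
and its price are
\[
\Psi_\sigma(x):=\sum_{i=1}^n u_i(x_i)+\sum_{j=1}^{n-1}\Delta_j(x_1,\dots,x_j)(x_{j+1}-x_j),
\qquad p(\sigma):=\sum_{i=1}^n\E_{\mu_i}[u_i].
\]
Both are linear in $\sigma$, and
\begin{equation}\label{eq_price}
\E_\Q[\Psi_\sigma]=p(\sigma)\quad\text{for all }\Q\in\M(\mu_1,\dots,\mu_n).
\end{equation}

Now fix $\mu_1,\mu_2,\mu_3$ and $c\in\Clin(\R^2)$, always evaluated at $(x_1,x_3)$. Put
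\[
P_{1,3}:=\inf_{\Q\in\M(\mu_1,\mu_3)}\E_\Q[c],\qquad
P_{1,2,3}:=\inf_{\Q\in\M(\mu_1,\mu_2,\mu_3)}\E_\Q[c].
\]
Let $\mathcal{Q}_c^*(\mu_1,\mu_3)$ be the set of minimizers of the first problem, and
let $\pi(\Q)$ be the law of $(S_{t_1},S_{t_3})$ under $\Q$. Since $\pi$ maps
$\M(\mu_1,\mu_2,\mu_3)$ into $\M(\mu_1,\mu_3)$, we have $P_{1,3}\le P_{1,2,3}$.

\begin{asu}\label{asu_static}
For $i=1,2,3$, the available static positions form a vector space $U_i$ of
real-valued $\mu_i$-integrable Borel functions with $\Calls\subseteq U_i$.
\end{asu}

For instance, $U_i$ may be $\Calls$, or $\Clin(\R)$, or the space of all integrable
functions. We regard the elements $\theta=(u_1,u_3,\Delta_1,\Delta_2)$ of
$\Theta:=U_1\times U_3\times\Cb(\R)\times\Cb(\R^2)$ as strategies with $u_2=0$.
A \emph{three-date sub-hedge} is a pair $(\theta,u_2)\in\Theta\times U_2$ with
$\Psi_\theta(x)+u_2(x_2)\le c(x_1,x_3)$ on $\R^3$. Its price is
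$p(\theta)+\E_{\mu_2}[u_2]$. A \emph{two-date sub-hedge} is a triple
$(u_1,u_3,\Delta_1)\in U_1\times U_3\times\Cb(\R)$ with
\begin{equation}\label{eq_two}
u_1(x_1)+u_3(x_3)+\Delta_1(x_1)(x_3-x_1)\le c(x_1,x_3)\quad\text{for all }x_1,x_3\in\R.
\end{equation}
By \eqref{eq_price}, its price $\E_{\mu_1}[u_1]+\E_{\mu_3}[u_3]$ is at most $P_{1,3}$.

As in \cite{Sester}, the hedging error of $\theta\in\Theta$ is
\[
H_\theta(x_2):=\inf_{x_1,x_3\in\R}\big\{c(x_1,x_3)-\Psi_\theta(x_1,x_2,x_3)\big\}.
\]
Thus $(\theta,u_2)$ is a sub-hedge exactly when $u_2\le H_\theta$. Being an infimum of
continuous functions of $x_2$, the function $H_\theta$ is upper semicontinuous, and the
choice $x_1=x_3=0$ gives $H_\theta(x_2)\le C(1+|x_2|)$. Hence $\E_{\mu_2}[H_\theta]$
exists in $[-\infty,\infty)$. Integrating $\Psi_\theta+H_\theta\le c$ and using
\eqref{eq_price}, we get
\begin{equation}\label{eq_weak}
p(\theta)+\E_{\mu_2}[H_\theta]\le P_{1,2,3}\quad\text{for all }\theta\in\Theta.
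\end{equation}

\subsection{A Characterization of Unchanged Price Bounds}

The conditions below are numbered as in \cite[Proposition 2.3]{Sester}. Upper price
bounds are covered by passing to $-c$.

\begin{prop}\label{prop_main}
Let $c\in\Clin(\R^2)$. Under Assumptions~\ref{asu_marginals} and~\ref{asu_static},
each of the following conditions implies all the others.
\begin{itemize}
\item[(i)] $P_{1,2,3}=P_{1,3}$.
\item[(ii)] For every $\varepsilon>0$ there is $\theta\in\Theta$ with $H_\theta\ge0$ and
\[
\E_{\mu_2}[H_{\theta-\eta}]-p(\eta)\le\varepsilon\quad\text{for all }\eta\in\Theta.
\]
\item[(iii)] For every $\varepsilon>0$ there is $\theta\in\Theta$ with
\[
H_\theta\ge0,\qquad\E_{\mu_2}[H_\theta]<\varepsilon,\qquad
\big|p(\theta)+\E_{\mu_2}[H_\theta]-P_{1,2,3}\big|<\varepsilon.
\]
\item[(iv)] For every $\varepsilon>0$ there is a two-date sub-hedge whose price differs
from $P_{1,2,3}$ by less than $\varepsilon$.
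\item[(v)] For every $\varepsilon>0$ and every three-date sub-hedge there is a two-date
sub-hedge such that the two prices differ by less than $\varepsilon$.
\item[(vi)] Some $\Q\in\M(\mu_1,\mu_2,\mu_3)$ satisfies
$\pi(\Q)\in\mathcal{Q}_c^*(\mu_1,\mu_3)$.
\item[(vii)] Some $\Q\in\M(\mu_1,\mu_2,\mu_3)$ satisfies $\E_\Q[c]=P_{1,3}$.
\item[(viii)] There are probability kernels $\Q_1$ and $\Q_{1,2}$ with
\[
\int y\,\Q_1(x_1;\mathrm{d}y)=x_1,\qquad\int y\,\Q_{1,2}(x_1,x_2;\mathrm{d}y)=x_2
\qquad\text{for all }x_1,x_2\in\R,
\]
such that
$\Q:=\mu_1(\mathrm{d}x_1)\,\Q_1(x_1;\mathrm{d}x_2)\,\Q_{1,2}(x_1,x_2;\mathrm{d}x_3)$ has
second marginal $\mu_2$ and third marginal $\mu_3$, and
$\pi(\Q)\in\mathcal{Q}_c^*(\mu_1,\mu_3)$.
\end{itemize}
\end{prop}

For $\mu_2=\mu_1$ condition (i) is automatic, and (iv) is then the MOT duality for two
marginals. The proposition therefore contains that duality, which is why we prove it
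instead of quoting it.

\begin{rem}[Comparison with the original wording]\label{rem_changes}
The assumptions on $c$ and on the marginals, and conditions (i) and (vi)--(viii), are
those of \cite{Sester}. There are two differences.
\begin{itemize}
\item[(a)] In \cite{Sester}, conditions (ii)--(v) are stated with $U_i=\Cb(\R)$. With
that choice none of the four is equivalent to (i), by Example~\ref{exa_bounded}. The
error originates in \cite[Lemma 4.1]{Sester}, which asserts duality with bounded
static positions.
\item[(b)] In \cite{Sester}, condition (ii) is stated with $\varepsilon=0$. That version
does not follow from (i) for any class of integrable static positions, by
Example~\ref{exa_attainment}.
\end{itemize}
Apart from the presence of constants in $U_i$, our proof uses $\Calls\subseteq U_i$
only to know that $P_{1,3}$ and $P_{1,2,3}$ are the suprema of the prices of two-date
and three-date sub-hedges. So it also covers $U_i=\Cb(\R)$ for all data for which the
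bounded duality asserted in \cite{Sester} is true.
\end{rem}

\subsection{Degree of Improvement}

The same argument yields the corrected form of \cite[Proposition 2.7]{Sester}. It also
determines when the tolerance in (ii) can be dropped.

\begin{cor}\label{cor_degree}
Under the assumptions of Proposition~\ref{prop_main},
\[
P_{1,2,3}-P_{1,3}=\inf_{\theta\in\Theta:\,H_\theta\ge0}\ \sup_{\eta\in\Theta}
\big(\E_{\mu_2}[H_{\theta-\eta}]-p(\eta)\big).
\]
Condition (ii) holds with $\varepsilon=0$ if and only if (i) holds and some two-date
sub-hedge has price exactly $P_{1,3}$.
\end{cor}

\section{Examples}\label{sec_examples}

The two examples justify Remark~\ref{rem_changes}. They are not used in the proofs.

\begin{exa}[Bounded static positions]\label{exa_bounded}
Take $U_i=\Cb(\R)$ in place of Assumption~\ref{asu_static}, and let
\[
c(x_1,x_3):=\min\{1,x_1^+x_3^-\},\qquad
\mu_1:=\tfrac12(\delta_{-1}+\delta_1),\qquad\mu_2:=\tfrac12(\delta_{-2}+\delta_2).
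\]
The set $\M(\mu_1,\mu_2)$ has exactly one element, which gives mass $\frac18$ to
$(1,-2)$.

\smallskip\noindent
(a) \emph{Condition (i) holds, but (iii) and (iv) fail.} Let $\mu_3:=\mu_2$, so that
$P_{1,3}=P_{1,2,3}=\frac18$. Since $c,u_1,u_3$ are bounded, letting $x_3\to\pm\infty$ in
\eqref{eq_two} forces $\Delta_1=0$. Averaging \eqref{eq_two} over the points $(1,2)$ and
$(-1,-2)$ then shows that every two-date sub-hedge has price at most $0$. So (iv)
fails. If $H_\theta\ge0$, the choice $x_2=x_3$ gives \eqref{eq_two}, hence
$p(\theta)\le0$. So (iii) fails for $\varepsilon=\frac1{16}$.

\smallskip\noindent
(b) \emph{Condition (i) fails, but (ii) and (v) hold.} Let
$\mu_3:=\frac14\delta_{-4}+\frac12\delta_0+\frac14\delta_4$. The measure
\[
\Q^0:=\tfrac18\delta_{(1,4)}+\tfrac38\delta_{(1,0)}+\tfrac18\delta_{(-1,4)}
+\tfrac18\delta_{(-1,0)}+\tfrac14\delta_{(-1,-4)}\in\M(\mu_1,\mu_3)
\]
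shows that $P_{1,3}=0$. Under any $\Q\in\M(\mu_1,\mu_2,\mu_3)$ we have
$\E_\Q[|S_{t_3}|-\operatorname{sgn}(S_{t_2})S_{t_3}]=2-2=0$, so $S_{t_2}S_{t_3}\ge0$.
Given the past, $S_{t_3}$ therefore equals $0$ or $2S_{t_2}$, each with probability
$\frac12$. Hence $P_{1,2,3}=\frac1{16}$, and (i) fails.

We claim that $p(\theta)+\E_{\mu_2}[H_\theta]\le0$ for every $\theta\in\Theta$. We may
assume $H_\theta(\pm2)>-\infty$, which forces $\Delta_2(\cdot,\pm2)=0$ as in (a). Glue
$\Q^0$ and the element of $\M(\mu_1,\mu_2)$ along their first coordinate. Integrating
$\Psi_\theta+H_\theta\le c$ against the resulting measure on $\R^3$ proves the claim.
Applied to $-\eta$, the claim gives (ii) with $\theta=0$, even for $\varepsilon=0$. It
also shows that every three-date sub-hedge has a price $b\le0$. As $c\ge0$, the constant
$b$ is a two-date sub-hedge, and so (v) holds.
\end{exa}

\begin{exa}[The tolerance in (ii)]\label{exa_attainment}
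That optimal hedges may fail to exist is well known; see \cite[Proposition 4.1]{BHP},
whose payoff we borrow, and also \cite{BNT,BLO}. Let $c(x_1,x_3):=-|x_3-x_1|$, and let
all three marginals be uniform on $[0,1]$. Every martingale with these marginals
satisfies $\E[(S_{t_3}-S_{t_1})^2]=0$. So $P_{1,3}=P_{1,2,3}=0$, and (i) holds.

Suppose that (ii) holds with $\varepsilon=0$. By Corollary~\ref{cor_degree}, some
two-date sub-hedge has price $0$. On the diagonal, \eqref{eq_two} reads $u_1+u_3\le0$,
so $u_1=-u_3$ on a set $A\subseteq[0,1]$ of full measure. For $x<y$ in $A$, adding
\eqref{eq_two} at $(x,y)$ and at $(y,x)$ gives $\Delta_1(y)-\Delta_1(x)\ge2$. This is
impossible, since $A$ is infinite and $\Delta_1$ is bounded. The argument applies to
every choice of the $U_i$ allowed by Assumption~\ref{asu_static}, which is the range
of classes meant in Remark~\ref{rem_changes}~(b).
\end{exa}

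\section{Proofs}\label{sec_proofs}

Besides basic measure theory, including the disintegration of probability measures on
$\R^n$, we use two textbook theorems.
\begin{itemize}
\item \emph{Hahn--Banach.} If $F$ is a real-valued sublinear functional on a real vector
space $V$ and $g\in V$, then some linear functional $L\le F$ satisfies $L(g)=F(g)$.
\item \emph{Riesz.} Every positive linear functional on the compactly supported
continuous functions on $\R^n$ is the integral with respect to a positive Borel
measure.
\end{itemize}

\subsection{Auxiliary Results}

In this subsection $\mu_1,\dots,\mu_n$ satisfy Assumption~\ref{asu_marginals}.

\begin{lem}\label{lem_positive}
If a strategy $\sigma$ has static positions in $\Clin(\R)$ and $\Psi_\sigma\ge0$, then
$p(\sigma)\ge0$.
\end{lem}

\begin{proof}
We use induction on $n$, the case $n=1$ being clear. For $n\ge2$ let
\[
\varphi(y):=\sup_{x_1,\dots,x_{n-1}}\big\{u_n(y)-\Psi_\sigma(x_1,\dots,x_{n-1},y)\big\}.
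\]
This is a supremum of affine functions of $y$, and $\varphi\le u_n$. So $\varphi$ is
convex and belongs to $\Clin(\R)$. Taking $y=x_{n-1}$ shows that if we delete $u_n$ and
$\Delta_{n-1}$ from $\sigma$ and add $\varphi$ to $u_{n-1}$, we obtain a strategy on
$n-1$ dates with non-negative payoff. By the induction hypothesis and the convex order,
\[
0\le\sum_{i<n}\E_{\mu_i}[u_i]+\E_{\mu_{n-1}}[\varphi]
\le\sum_{i<n}\E_{\mu_i}[u_i]+\E_{\mu_n}[\varphi]\le p(\sigma).\qedhere
\]
\end{proof}

\begin{lem}\label{lem_duality}
Let $\Sigma$ be the space of strategies with static positions in $\Calls$, and let
$g\in\Clin(\R^n)$. Then the following minimum is attained, and
\[
\min_{\Q\in\M(\mu_1,\dots,\mu_n)}\E_\Q[g]=\sup\{p(\sigma):\sigma\in\Sigma,\ \Psi_\sigma\le g\}.
\]
\end{lem}

\begin{proof}
For $f\in\Clin(\R^n)$ put $F(f):=\inf\{p(\sigma):\sigma\in\Sigma,\ \Psi_\sigma\ge f\}$.
Since $\Calls$ contains $1$ and $|x|$, there are $\sigma,\tau\in\Sigma$ with
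$\Psi_\tau\le f\le\Psi_\sigma$, and Lemma~\ref{lem_positive} gives $p(\tau)\le p(\sigma)$
for every such pair. So $F$ is finite. It is sublinear because $\Sigma$ is a vector
space. By Hahn--Banach there is a linear $L\le F$ with $L(-g)=F(-g)$; that is, $L(g)$
equals the supremum in the lemma. If $f\le0$, then $L(f)\le F(f)\le0$, so $L$ is
positive. Applying $L\le F$ to $\pm\Psi_\sigma$ gives
\begin{equation}\label{eq_L}
L(\Psi_\sigma)=p(\sigma)\quad\text{for all }\sigma\in\Sigma.
\end{equation}

Let $\Q$ be the measure that represents $L$ on compactly supported continuous
functions. Put $m(x):=\max_i|x_i|$ and $\chi_R:=\min\{1,(2R+1-m)^+\}$ for $R\ge1$. Where
$\chi_R<1$ we have $m>2R$, hence $1+m\le3(m-R)$. So every continuous $f$ with
$0\le f\le C(1+m)$ satisfies
\[
0\le f-f\chi_R\le3C\sum_{i=1}^n(|x_i|-R)^+ .
\]
The right-hand side is the payoff of a strategy in $\Sigma$. Its price tends to $0$ as
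$R\to\infty$, because the first moments are finite. Positivity, \eqref{eq_L} and
monotone convergence now give
\[
L(f)=\lim_{R\to\infty}L(f\chi_R)=\lim_{R\to\infty}\int f\chi_R\D\Q=\int f\D\Q.
\]
By linearity, $\Q$ represents $L$ on all of $\Clin(\R^n)$.

Consequently, \eqref{eq_L} says that $\Q$ has mass $1$, satisfies the martingale
condition, and gives every call $(x_i-K)^+$ the same value as $\mu_i$ does. Taking right
derivatives in $K$ shows that the $i$-th marginal of $\Q$ is $\mu_i$. Thus
$\Q\in\M(\mu_1,\dots,\mu_n)$, and $\E_\Q[g]=L(g)$ equals the supremum. By
\eqref{eq_price}, no element of $\M(\mu_1,\dots,\mu_n)$ gives a smaller value.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition~\ref{prop_main}]~

\step{(i) $\Rightarrow$ (iv)}
Apply Lemma~\ref{lem_duality} to $c$ and the two marginals $\mu_1,\mu_3$.

\step{(iv) $\Rightarrow$ (iii)}
Extend the sub-hedge from (iv) to $\theta\in\Theta$ by setting
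$\Delta_2(x_1,x_2):=\Delta_1(x_1)$. Its payoff is unchanged, so $H_\theta\ge0$. With
\eqref{eq_weak} we obtain
\[
P_{1,2,3}-\varepsilon<p(\theta)\le p(\theta)+\E_{\mu_2}[H_\theta]\le P_{1,2,3},
\]
which contains both estimates in (iii).

\step{(iii) $\Rightarrow$ (ii)}
Take $\theta$ from (iii) for $\varepsilon/2$, so that $p(\theta)>P_{1,2,3}-\varepsilon$.
Then \eqref{eq_weak}, applied to $\theta-\eta$, gives
$\E_{\mu_2}[H_{\theta-\eta}]-p(\eta)\le P_{1,2,3}-p(\theta)<\varepsilon$.

\step{(ii) $\Rightarrow$ (v)}
Take $\theta$ from (ii) for $\varepsilon/2$, and let $(\theta',u_2)$ be a three-date
sub-hedge with price $b$. Since $u_2\le H_{\theta'}$, the choice $\eta=\theta-\theta'$
yields
\[
b\le p(\theta')+\E_{\mu_2}[H_{\theta'}]\le p(\theta)+\varepsilon/2.
\]
Setting $x_2=x_3$ in $\Psi_\theta\le c$ gives a two-date sub-hedge with price
$p(\theta)$. After we subtract the constant $(p(\theta)-b)^+$ from it, its price lies in
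$[b-\varepsilon/2,b]$.

\step{(v) $\Rightarrow$ (vii)}
Two-date sub-hedges cost at most $P_{1,3}$, and by (v) so do three-date sub-hedges.
Lemma~\ref{lem_duality} for $\mu_1,\mu_2,\mu_3$ therefore provides
$\Q\in\M(\mu_1,\mu_2,\mu_3)$ with $\E_\Q[c]=P_{1,2,3}\le P_{1,3}$. The reverse
inequality always holds.

\step{(vii) $\Rightarrow$ (i)}
We have $P_{1,3}\le P_{1,2,3}\le\E_\Q[c]=P_{1,3}$.

\step{(vii) $\Leftrightarrow$ (vi) $\Leftrightarrow$ (viii)}
The first equivalence is the identity $\E_\Q[c]=\E_{\pi(\Q)}[c]$. The measure in (viii)
is a martingale measure, so it satisfies (vi). Conversely, disintegrate the measure in
(vi). Its kernels have the required means outside Borel null sets, on which we replace
them by $\delta_{x_1}$ and $\delta_{x_2}$, respectively.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_degree}]
Every three-date sub-hedge $(\theta',u_2)$ satisfies $u_2\le H_{\theta'}$. Hence
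Lemma~\ref{lem_duality} and \eqref{eq_weak} give
$\sup_{\theta'\in\Theta}(p(\theta')+\E_{\mu_2}[H_{\theta'}])=P_{1,2,3}$. With
$\theta'=\theta-\eta$, the supremum in the corollary thus equals $P_{1,2,3}-p(\theta)$.
The substitutions $\Delta_2:=\Delta_1$ and $x_2:=x_3$ show that the numbers $p(\theta)$
with $H_\theta\ge0$ are exactly the prices of two-date sub-hedges. Their supremum is
$P_{1,3}$ by Lemma~\ref{lem_duality}, which proves the formula. Finally, (ii) with
$\varepsilon=0$ says that one of these prices, say $b$, satisfies $b\ge P_{1,2,3}$. As
$b\le P_{1,3}\le P_{1,2,3}$, this means $b=P_{1,3}=P_{1,2,3}$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BCKT}
Daniel Bartl, Patrick Cheridito, Michael Kupper, and Ludovic Tangpi.
Duality for increasing convex functionals with countably many marginal constraints.
\emph{Banach Journal of Mathematical Analysis}, 11(1):72--89, 2017. arXiv:1509.08988.

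\bibitem{BHP}
Mathias Beiglb{\"o}ck, Pierre Henry-Labord{\`e}re, and Friedrich Penkner.
Model-independent bounds for option prices: a mass transport approach.
\emph{Finance and Stochastics}, 17(3):477--501, 2013.

\bibitem{BLO}
Mathias Beiglb{\"o}ck, Tongseok Lim, and Jan Ob{\l}{\'o}j.
Dual attainment for the martingale transport problem.
\emph{Bernoulli}, 25(3):1640--1658, 2019.

\bibitem{BNT}
Mathias Beiglb{\"o}ck, Marcel Nutz, and Nizar Touzi.
Complete duality for martingale optimal transport on the line.
\emph{The Annals of Probability}, 45(5):3038--3074, 2017.

\bibitem{CKT}
Patrick Cheridito, Michael Kupper, and Ludovic Tangpi.
Duality formulas for robust pricing and hedging in discrete time.
\emph{SIAM Journal on Financial Mathematics}, 8(1):738--765, 2017. arXiv:1602.06177.

\bibitem{Edwards}
D.~A. Edwards.
A simple proof in Monge--Kantorovich duality theory.
\emph{Studia Mathematica}, 200(1):67--77, 2010.

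\bibitem{HL}
Pierre Henry-Labord{\`e}re.
\emph{Model-free Hedging: A Martingale Optimal Transport Viewpoint}.
Chapman and Hall/CRC, 2017.

\bibitem{Sester}
Julian Sester.
On intermediate marginals in martingale optimal transportation.
arXiv:2307.09710, 2023. Our numbering and comments refer to the version of
November 2023.

\bibitem{Strassen}
Volker Strassen.
The existence of probability measures with given marginals.
\emph{The Annals of Mathematical Statistics}, 36(2):423--439, 1965.

\bibitem{Zaev}
Danila~A. Zaev.
On the Monge--Kantorovich problem with additional linear constraints.
\emph{Mathematical Notes}, 98(5):725--741, 2015. arXiv:1404.4962.

\end{thebibliography}

\end{document}
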